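# Coherent Projector-Overlap QFNNs at Every Depth: Exact Function Spaces, Optimal Width, and Approximation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Projector-overlap quantum feedforward neural networks (QFNNs) generate Chebyshev responses by alternating reflections. Sum-Shik proved that, on pure states, one layer of degree at most $D$ and unrestricted width represents exactly the space $\mathcal V_D$ of functions $\rho\mapsto\operatorname{Tr}(A\rho^{\otimes D})$. We extend this characterization to every coherent depth and determine the width it requires.

Networks with layer degrees at most $d_1,\dots,d_L$ represent exactly $\mathcal V_N$, where $N=d_L\prod_{\ell<L}(2d_\ell+1)$. On any infinite encoded domain, with $r_D=\dim\mathcal V_D$, the least width that represents all of $\mathcal V_D$ at depth $L$ is $\Theta(r_D^{1/L})$ for pure inputs and rank-one references. With arbitrary projectors and one ancilla qubit it is $\Theta(r_D^{1/(2L-1)})$, also for mixed inputs. The constants are independent of $D$ and $L$. At fixed depth, the same networks use an optimal $O(D)$ data-oracle calls.

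We deduce a strict depth hierarchy and Hölder approximation rates that are optimal up to a logarithm. For chains of single degree-one projector units, the optimal depth is $\log_3r_D+O(1)$.

**Keywords:** Quantum neural networks, Chebyshev polynomials, alternating reflections, depth–width tradeoffs, approximation rates

## 1 Introduction

A universal approximation theorem describes what a network can represent when its width is unrestricted. To understand depth, one must also know how many units a representation needs and how this number falls as layers are added. We ask this question for the coherent QFNN of Sum-Shik (2026), whose hidden layers pass on a complete quantum state.

Theorem 6.2 of that paper identifies the one-layer hypothesis space on pure states. For deeper networks, the paper gives an enclosing process-feature space and density at unrestricted width. It leaves the mixed-state function space and a multi-branch depth–width theorem open.

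Our starting point is that a branch multiplies *every* retained amplitude by polynomials in its overlap. The spaces generated by successive layers therefore multiply. With suitable references, each layer supplies one digit of the exponents of a target polynomial.

The results move from function spaces to resources.

1. We determine the exact hypothesis space for every depth and every sequence of degree bounds (Theorem 5.1). Sum-Shik's theorem is the pure-state, rank-one case with $L=1$.
2. We determine the optimal width at every depth up to a constant factor (Theorem 6.4). This is the main result. Its lower bound allows arbitrary reflection degrees, and its construction is charged for every recursive state preparation.
3. We turn universal approximation into nearly matching upper and lower rates in width and oracle calls (Theorem 7.1).
4. We give sharp results for networks of width one and for a many-qubit regime (Section 8).

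## 2 Relation to prior work

### 2.1 Coherent networks and polynomial transformations

The architecture, its activation law, and its oracle accounting are due to Sum-Shik (2026). The two-reflection geometry comes from amplitude amplification (Brassard et al., 2002). It also underlies singular-value transformation and QKAN (Gilyén et al., 2019; Ivashkov et al., 2026).

Yu et al. (2024) prove approximation bounds for data-reuploading circuits, and Jing et al. (2026) implement multivariate trigonometric polynomials with optimal query counts. Both assume separate access to each variable, whereas a QFNN accesses only a state preparation. Schmocker (2026) approximates Sobolev functions of states by spectral truncation and circuit synthesis of the input. Nguyen et al. (2026) prove a depth law for Kolmogorov–Arnold networks on noncommuting operators. These works do not address the width of a QFNN.

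### 2.2 Classical polynomial evaluation

Splitting exponents into small and large steps, with a parameter count as the matching lower bound, goes back to Paterson and Stockmeyer (1973). Lovett (2011) treats several variables by covering the exponents with a sumset. Kileel et al. (2019) study the widths at which classical polynomial networks fill their ambient space.

We borrow exponent splitting and parameter counting from this literature. The additional difficulties are that the encoded domain satisfies algebraic relations, that a branch supplies polynomials of only one overlap, and that a rank-one overlap must be a squared modulus.

## 3 The coherent model

### 3.1 Encoded domains and feature rank

Let $\mathcal H=\mathbb C^n$ with $n\ge2$, and let $X$ be an infinite set of density operators on $\mathcal H$. Define

$$\mathcal V_D=\{X\ni\rho\mapsto\operatorname{Tr}(A\rho^{\otimes D}):A=A^\dagger\},\qquad r_D=\dim\mathcal V_D .$$

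Since $\operatorname{Tr}\rho=1$, these are the real polynomials of degree at most $D$ in $\rho$, restricted to $X$. Unless stated otherwise, constants depend only on $X$.

The product of two function spaces means the span of pairwise products, so $\mathcal V_a\mathcal V_b=\mathcal V_{a+b}$. We write $\mathcal P_k(y)$ for the real polynomials of total degree at most $k$ in a tuple $y$.

We use two forms of polarization. The first is

$$f_1\cdots f_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_i\epsilon_if_i\Big)^k. \tag{1}$$

The second holds for every finite-dimensional Hilbert space $\mathcal K$ (Sum-Shik, 2026, Lemma 6.1):

$$\operatorname{span}_{\mathbb R}\{|\chi\rangle\langle\chi|^{\otimes k}:\chi\in\mathcal K,\ \|\chi\|=1\}=\operatorname{Herm}(\operatorname{Sym}^k\mathcal K). \tag{2}$$

Noether normalization supplies coordinates on $X$.

**Lemma 3.1 (Overlap coordinates)** *There are integers $m,\nu\ge1$ and unit vectors $\chi_1,\dots,\chi_m$ such that the functions $x_i=\langle\chi_i|\rho|\chi_i\rangle$ are algebraically independent on $X$ and*

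$$\mathcal V_D\subseteq\mathcal V_\nu\,\mathcal P_D(x)\qquad(D\ge0). \tag{3}$$

*Moreover, $D^m/m!\le r_D\le r_\nu(D+1)^m$, and $\mathcal V_{D-1}\ne\mathcal V_D$ for $D\ge1$.*

*Proof.* Put $\mathcal V_{-1}=0$. The graded algebra $\mathcal A=\bigoplus_D\mathcal V_D/\mathcal V_{D-1}$ is generated in degree one. It is infinite-dimensional because polynomials interpolate on every finite subset of $X$. Its Krull dimension $m$ is therefore positive.

The classes of the functions $\langle\chi|\rho|\chi\rangle$ span $\mathcal A_1$. Suppose that the classes of $x_1,\dots,x_i$ generate an ideal whose quotient has dimension $m-i>0$. None of its finitely many minimal primes contains $\mathcal A_1$. The vectors $\chi$ whose class lies in one of these primes thus form a proper real algebraic set. Choosing $\chi_{i+1}$ outside this set lowers the dimension by one.

After $m$ steps we have a homogeneous system of parameters. Such a system is algebraically independent, and $\mathcal A$ is a finite module over the algebra it generates (Bruns and Herzog, 1998, Theorem 1.5.17). Let $\nu\ge1$ bound the degrees of homogeneous module generators. Then $\mathcal V_D\subseteq\mathcal V_\nu\mathcal P_D(x)+\mathcal V_{D-1}$, and induction gives (3).

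The leading form of a relation among the $x_i$ would be a relation among their classes, so the $x_i$ are independent. The bounds on $r_D$ follow. Finally, $x_1^D\notin\mathcal V_{D-1}$. □

For all pure states, $r_D=\binom{n+D-1}{D}^2$ and $m=2n-2$. For all density operators, $m=n^2-1$.

### 3.2 Layers and resources

A data oracle prepares a purification $|\psi_\rho\rangle\in\mathcal H\otimes\mathcal H_{\rm env}$. References act as the identity on $\mathcal H_{\rm env}$. Let $|\Phi\rangle\in\mathcal K\otimes\mathcal H_{\rm env}$ be the state entering a layer. Branch $j$ has an orthogonal projector $Q_j$ on $\mathcal K$, a degree $k_j\ge0$, and a weight $w_j>0$, with $\sum_jw_j=1$. Put

$$S_j=2Q_j-I,\qquad z_j=\langle\Phi|S_j|\Phi\rangle,\qquad V_j=\big((2|\Phi\rangle\langle\Phi|-I)S_j\big)^{k_j}.$$

We call $z_j$ the pre-activation. A hidden layer with $R$ branches replaces $\mathcal K$ by $\mathbb C^R\otimes\mathbb C^2\otimes\mathcal K$ and produces

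$$|\Phi'\rangle=\sum_j\sqrt{w_j/2}\;|j\rangle\big(|+\rangle|\Phi\rangle+|-\rangle V_j|\Phi\rangle\big). \tag{4}$$

This is Eq. (86) of Sum-Shik (2026). The last of the $L$ layers returns the output $a_0+\sum_ja_j\langle\Phi|V_j|\Phi\rangle$, with real $a_j$.

We consider two models and attach an exponent $\gamma$ to each.

| Model | Inputs | Initial space $\mathcal K$ | References | $\gamma$ |
|---|---|---|---|---|
| Rank-one | pure, with $\mathcal H_{\rm env}=\mathbb C$ | $\mathcal H$ | rank one | $L$ |
| Projector | pure or mixed | $\mathcal H\otimes\mathbb C^2$, ancilla set to zero | any rank | $2L-1$ |

The *width* is the largest number of branches in a layer. If $d_\ell$ is the largest degree in layer $\ell$, the *query count* is

$$q=\prod_{\ell=1}^L(2d_\ell+1).$$

It counts calls to the oracle and its inverse in one execution, when every current-state reflection is compiled from the preceding circuit (Sum-Shik, 2026, Proposition 11.3).

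## 4 Coherent layers multiply feature spaces

### 4.1 Retained amplitudes

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$. We need the vector form of the amplitude-amplification identity.

**Lemma 4.1 (State after a branch)** *A branch of degree $k$ satisfies*

$$V|\Phi\rangle=\big(U_k(z)-U_{k-1}(z)S\big)|\Phi\rangle,\qquad\langle\Phi|V|\Phi\rangle=T_k(z).$$

*Proof.* One reflection pair maps $|\Phi\rangle$ to $(2z-S)|\Phi\rangle$ and maps $S|\Phi\rangle$ to $|\Phi\rangle$. Induct using $U_{k+1}=2zU_k-U_{k-1}$, and then use $T_k=U_k-zU_{k-1}$. □

Call an initial sequence of hidden layers a *prefix*. Its state is $(M(\rho)\otimes I)|\psi_\rho\rangle$, where $M(\rho):\mathcal H\to\mathcal K$. Initially $M$ is the constant embedding, and a layer replaces it by

$$M'=\sum_j\sqrt{w_j/2}\;|j\rangle\otimes\Big(|+\rangle\otimes M+|-\rangle\otimes\big(U_{k_j}(z_j)-U_{k_j-1}(z_j)S_j\big)M\Big). \tag{5}$$

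Here $z_j=\operatorname{Tr}(S_jM\rho M^\dagger)$, so outputs do not depend on the purification.

Associate with a prefix its complex *row space* and its real *feature space*,

$$W=\{\rho\mapsto\langle\eta|M(\rho):\eta\in\mathcal K\},\qquad F=\{\rho\mapsto\operatorname{Tr}(HM\rho M^\dagger):H=H^\dagger\}.$$

For $u,v\in W$, define the *bracket* $[u,v]=u\rho v^\dagger$. The real and imaginary parts of the brackets span $F$. If $u=\langle\eta|M\neq0$, the rank-one reference along $\eta$ has overlap $[u,u]/\|\eta\|^2$.

By (5), the next row space is spanned by $W$ and the rows of the matrices $(U_{k_j}(z_j)-U_{k_j-1}(z_j)S_j)M$. It does not depend on the weights, and adding branches to the layer can only enlarge it.

Let $G$ be a real function space containing $1$. A prefix *carries* $G$ if

$$W=\operatorname{span}_{\mathbb C}\{g\langle a|:g\in G,\ 1\le a\le n\}.$$

The empty prefix carries $\mathbb R$. Since $[g\langle a|,h\langle b|]=gh\rho_{ab}$, a prefix carrying $G$ has

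$$F=\mathcal V_1G^2. \tag{6}$$

### 4.2 Two multiplication rules

A *ladder of height $d$* consists of $d$ branches with a common reference and degrees $1,\dots,d$. In the last layer, a ladder with pre-activation $z$ can output any element of $\mathcal P_d(z)$.

**Lemma 4.2 (Ladder rule)** *In either model, append to a prefix carrying $G$ a layer of ladders of height $d$ with pre-activations $z_j$. The new prefix carries $G\sum_j\mathcal P_d(z_j)$.*

*Proof.* The rows of $S_jM$ lie in $W$, so $W'\subseteq\sum_j\mathcal P_d(z_j)W$. Conversely, $U_0(z_j)W=W\subseteq W'$. If $U_{k-1}(z_j)W\subseteq W'$, then the branch of degree $k$ gives $U_k(z_j)W\subseteq W'$. Induction on $k$ proves equality. □

General projectors allow us to skip rungs of a ladder. Say that a prefix has *spare room* if $\dim\mathcal K\ge2\dim W$. In the projector model, the empty prefix has spare room.

**Lemma 4.3 (Dilation rule)** *In the projector model, suppose a prefix has spare room and carries $G$. Let $f_1,\dots,f_R\in F$ and $k_1,\dots,k_R\ge1$. For some $\varepsilon>0$, there is a layer with degrees $k_j$ and pre-activations $z_j=\varepsilon f_j$ such that the new prefix carries $GE$, where*

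$$E=\operatorname{span}\{1,\ U_{k_j-1}(z_j),\ U_{k_j}(z_j):1\le j\le R\}.$$

*If some $k_j=1$, the new prefix has spare room.*

*Proof.* Let $\mathcal K_*$ be the span of the ranges of $M(\rho)$ over $\rho\in X$. The row $\langle\eta|M$ vanishes identically exactly when $\eta\perp\mathcal K_*$. Hence $\dim\mathcal K_*=\dim W$, and $\mathcal K$ contains an orthogonal second copy of $\mathcal K_*$.

Write $\varepsilon f_j=\operatorname{Tr}(H_jM\rho M^\dagger)$ with $H_j$ Hermitian on $\mathcal K_*$, taking $\varepsilon$ so small that all $\|H_j\|<1$. On the two copies use the dilation of Halmos (1950),

$$S_j=\begin{pmatrix}H_j&\sqrt{I-H_j^2}\\ \sqrt{I-H_j^2}&-H_j\end{pmatrix},$$

and put $S_j=-I$ on their complement. Then $(I+S_j)/2$ is an orthogonal projector and $z_j=\varepsilon f_j$.

The branch contributes the rows of the two blocks

$$\big(U_{k_j}(z_j)-U_{k_j-1}(z_j)H_j\big)M,\qquad -U_{k_j-1}(z_j)\sqrt{I-H_j^2}\,M .$$

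The square root is invertible, so the second block spans $U_{k_j-1}(z_j)W$. Modulo this space, the first spans $U_{k_j}(z_j)W$. Thus $W'=EW$.

If some $k_j=1$, then $\dim E\le2R$ because $U_0=1$. The dimension of $\mathcal K$ grows by exactly the factor $2R$, so spare room persists. □

## 5 Exact finite-degree expressivity at every depth

**Theorem 5.1 (Exact depth-$L$ function space)** *Fix $d_1,\dots,d_L\ge1$. In either model, the outputs of depth-$L$ networks of arbitrary finite width, with degrees at most $d_\ell$ in layer $\ell$, form exactly the space*

$$\mathcal V_N,\qquad N=d_L\prod_{\ell<L}(2d_\ell+1).$$

*One choice of hidden layers serves all targets.*

*Proof.* Put $q_\ell=\prod_{i\le\ell}(2d_i+1)$ and $h_\ell=(q_\ell-1)/2$. Then $h_0=0$ and $h_{\ell+1}=h_\ell+d_{\ell+1}q_\ell$.

If the entries of $M$ after $\ell$ layers have degree at most $h_\ell$ in $\rho$, the next pre-activations have degree at most $q_\ell$. By (5), the next entries have degree at most $h_{\ell+1}$. Every output therefore lies in $\mathcal V_N$. This inclusion also holds when some $d_\ell=0$.

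For the converse, suppose a prefix of length $\ell$ carries $\mathcal V_{h_\ell}$, with spare room in the projector model. By (6), $F=\mathcal V_{q_\ell}$. Put $d=d_{\ell+1}$. We claim that finitely many admissible references satisfy

$$\sum_j\mathcal P_d(z_j)=F^d=\mathcal V_{dq_\ell}.$$

In the projector model this follows from (1) and Lemma 4.3. In the rank-one model, $\sigma=M\rho M^\dagger$ is pure, and each element of $F^d$ has the form $\operatorname{Tr}(A\sigma^{\otimes d})$. By (2), it is a combination of $d$-th powers of rank-one overlaps.

Append ladders of height $d$ for these references. As a hidden layer, they give a prefix carrying $\mathcal V_{h_{\ell+1}}$, with spare room where required, by Lemmas 4.2 and 4.3. As layer $L$, they output every element of $\mathcal V_N$. □

By the Weierstrass theorem, the projector model with unrestricted degrees is therefore dense in $C(X)$ for every compact set $X$ of mixed states.

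**Remark 5.2 (The ancilla cannot simply be dropped)** Take $L=1$, $n\ge3$, and all density operators as inputs. Without the ancilla, density fails by the ridge-function obstruction of Lin and Pinkus (1993). On traceless Hermitian matrices, the discriminant $\Delta$ of the characteristic polynomial is a nonzero homogeneous polynomial. It vanishes on the traceless part of every projector, since that part has a repeated eigenvalue. The operator $\Delta(\partial)$ thus annihilates every output. It also annihilates every uniform limit of outputs, as a distribution on the interior of the state space. It does not annihilate $\Delta(\rho-I/n)$.

## 6 Optimal width at every depth

### 6.1 Counting parameters

**Lemma 6.1 (Parameter count)** *Fix $L$ layer widths, each at most $R$, and fix branch degrees, each at most $d$. The output is a polynomial of degree at most $(2d+2)^L$ in at most $5n^2(2R)^\gamma$ real parameters, with coefficients in some $\mathcal V_N$.*

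*Proof.* Use as parameters the hidden amplitudes $\sqrt{w_j}$, the readout coefficients, and the real coordinates of the references.

A rank-one reference in layer $\ell$ is a vector with at most $2n(2R)^{\ell-1}$ real coordinates. That layer has at most $2n(2R)^\ell$ parameters. A general reference is a Hermitian matrix with at most $4n^2(2R)^{2\ell-2}$ real coordinates, and the layer then has at most $3n^2(2R)^{2\ell-1}$ parameters. Sum over $\ell$ and add the bias.

If $M$ has degree $\delta$ in the parameters, then $z_j$ has degree at most $2\delta+2$. Equation (5) gives $\delta'+1\le(2d+2)(\delta+1)$, and a last layer gives degree at most $1+2d(\delta+1)$. Initially $\delta=0$, so the degree bound follows. □

We now show that this count can be attained up to a constant factor in the width.

### 6.2 The terminal layer

Given a prefix, call a real function *elementary* if it is a sum of at most $n$ brackets (rank-one model) or belongs to $F$ (projector model). Every element of $\mathcal V_1$ is elementary, because $\operatorname{Tr}(A\rho)=\sum_a[\langle a|A,\langle a|]$. So is every real $g$ with $g\langle a|\in W$ for all $a$, because $g=\sum_a[g\langle a|,\langle a|]$.

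**Lemma 6.2 (Terminal completion)** *Let $\Gamma,t\ge1$ be integers, and take a prefix, with spare room in the projector model. Suppose that:*

1. *every element of $\mathcal P_{m\Gamma}(x)$ is elementary;*
2. *for each $i\le m$ and $1\le e\le t$, some polynomial $\varphi_{i,e}(x_i)$ of exact degree $e\Gamma$ is elementary.*

*Then every $f\in\mathcal V_{t\Gamma}$ is the output of one further layer with $O(t^m)$ branches of degree at most $J=\nu+m+1$.*

*Proof.* Put $\varphi_{i,0}=1$. The polynomials $x_i^\beta\varphi_{i,e}(x_i)$ with $0\le\beta<\Gamma$ and $0\le e\le t$ have every degree below $(t+1)\Gamma$. Their span therefore contains $\mathcal P_{t\Gamma}(x_i)$. Choose a basis of $\mathcal V_\nu$ consisting of products of $\nu$ elements of $\mathcal V_1$. By (3),

$$f=\sum_g\ \sum_{e\in\{0,\dots,t\}^m}g\,u_{g,e}\prod_{i=1}^m\varphi_{i,e_i}(x_i),\qquad u_{g,e}\in\mathcal P_{m\Gamma}(x),$$

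where $g$ runs over this basis. Each of the $r_\nu(t+1)^m$ terms is a product of $J$ elementary functions. It suffices to output one such product with $O(1)$ ladders of height $J$.

In the projector model, (1) and Lemma 4.3 do this with $2^J$ ladders.

In the rank-one model, the rows involved have the form $\langle\eta|M$ with $\eta$ in a subspace $\mathcal K'$ of dimension at most $2nJ$. Let $\phi$ be the projection of $\Phi$ onto $\mathcal K'$. Each bracket involved equals $\langle\eta|\phi\rangle\langle\phi|\eta'\rangle$. The product therefore equals $\langle\phi^{\otimes J}|A|\phi^{\otimes J}\rangle$ for a fixed operator $A$ on $\operatorname{Sym}^J\mathcal K'$. Since the product is real, we may take $A$ Hermitian. By (2), the product is a real combination of at most $(2nJ)^{2J}$ functions $|\langle\chi|\Phi\rangle|^{2J}$ with unit $\chi\in\mathcal K'$. Each needs one ladder. □

### 6.3 A square root of the polynomial space

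The carried space enters (6) squared. To exploit this, we need about $N^{m/2}$ polynomials, each in one linear form, whose pairwise products span all polynomials of degree at most $N$.

**Lemma 6.3 (Ridge square root)** *For $N\ge1$, there are $O_m(N^{m/2})$ real linear forms $\lambda_j$ in $Y=(Y_1,\dots,Y_m)$ and degrees $1\le k_j\le N$, at least one equal to $1$, with the following property. If a space $E$ contains $1$ and, for each $j$, a polynomial of exact degree $k_j$ in $\lambda_j$, then $E^2\supseteq\mathcal P_N(Y)$.*

*Proof.* Put $h=\lceil m/2\rceil$. We first find a set $A\subseteq\{1,\dots,N\}$ containing $1$ such that every monomial of degree $e\le N$ is a product of two monomials, each involving at most $h$ variables and having degree in $A\cup\{0\}$.

For even $m$, take $A=\{1,\dots,N\}$ and split the variables in half.

For odd $m$, let $A$ contain the following positive integers up to $N$:

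- those below $2m$;
- for each $\tau\in\{1,2,4,\dots\}$ with $m\tau(\tau+1)\le N$, the multiples of $\tau$ or of $\tau+1$ that are at most $4m\tau(\tau+1)$.

Each $\tau$ contributes at most $4m(2\tau+1)$ integers, so $|A|=O_m(\sqrt N)$.

Given a monomial, select a variable with exponent $\alpha\ge e/m$. Divide the other variables into two groups of size $h-1$, one for each factor. By dividing the selected power between the factors, we can give the first factor any degree $k$ in an interval of $\alpha+1$ consecutive integers. If $e<2m$, any choice works.

Otherwise take the largest power of two $\tau$ with $m\tau(\tau+1)\le e$. Then $\alpha\ge\tau(\tau+1)$ and $e<4m\tau(\tau+1)$. By the Chinese remainder theorem, the interval contains a $k$ with $\tau\mid k$ and $(\tau+1)\mid(e-k)$. Both $k$ and $e-k$ lie in $A\cup\{0\}$.

Now, for each $k\in A$ and each set of $h$ variables, choose a basis of the degree-$k$ forms in those variables that consists of $k$-th powers of linear forms. This is possible by (1). For either parity of $m$, the number of pairs $(\lambda_j,k_j)$ obtained is at most

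$$2^m|A|(N+1)^{h-1}=O_m(N^{m/2}).$$

The space $E$ contains each of the two factors above, up to terms of lower degree. Hence $E^2$ contains each monomial of degree at most $N$, up to terms of lower degree. Induction on the degree finishes the proof. □

### 6.4 The depth–width law

**Theorem 6.4 (Optimal width and query count)** *Let $\gamma=L$ in the rank-one model and $\gamma=2L-1$ in the projector model. There is a constant $C$, depending only on $X$, such that the following hold for all $L,D\ge1$.*

*(i) Every $f\in\mathcal V_D$ is the exact output of a depth-$L$ network with*

$$\text{width}\le C\,r_D^{1/\gamma},\qquad q\le C^LD.$$

*The hidden layers do not depend on $f$.*

*(ii) For Lebesgue-almost every $f\in\mathcal V_D$, every depth-$L$ network with output $f$, whatever its degrees, has*

$$\text{width}\ge\frac12\Big(\frac{r_D}{5n^2}\Big)^{1/\gamma}\ge\frac{r_D^{1/\gamma}}{10n^2},\qquad q>2D.$$

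*Proof.* **Lower bounds.** Suppose $5n^2(2R)^\gamma<r_D$, and fix layer widths at most $R$ and all degrees. Compose the polynomial map of Lemma 6.1 with a linear projection onto $\mathcal V_D$. Its domain has dimension below $r_D$, so its image is a null set. There are only countably many choices of widths and degrees, which proves the width bound.

By Lemma 3.1, almost every $f$ lies outside $\mathcal V_{D-1}$. The inclusion in Theorem 5.1 then forces $N\ge D$, and $q>2N$.

**One layer.** For $L=1$, apply Theorem 5.1 with $d_1=D$ and keep at most $r_D$ responses that span $\mathcal V_D$ together with the bias. Assume from now on that $L\ge2$.

**Rank-one model: hidden layers.** Let $b$ be the least odd integer with $b\ge\max(n,D^{1/L})$, so $3\le b\le(n+2)D^{1/L}$. Put $\mu=\nu+m+1$ and $d=\mu b$. We construct successive layers, each with $O(b^m)$ branches of degree at most $2d$, such that the prefix of length $\ell\ge1$ carries a space

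$$G_\ell\supseteq\mathcal V_{\mu b^\ell+d}. \tag{7}$$

The proof of Theorem 5.1 gives a first layer carrying $\mathcal V_{2d}$. Go through its branches in order, keep only those that enlarge the row space, and renormalize the weights. At most $nr_{2d}=O(b^m)$ branches remain. This proves (7) for $\ell=1$.

Assume (7), and put $B=b^\ell$ and $y_i=x_i^B\in G_\ell$. For each $a\le n$ and each $\xi\in\Xi=\{1\}\times\{0,\dots,2d\}^{m-1}$, the nonzero row $(\xi\cdot y)\langle a|$ belongs to $W$. It defines a rank-one reference whose overlap is a positive multiple of $\rho_{aa}(\xi\cdot y)^2$. Give each of these references a ladder of height $d$. This uses $nd(2d+1)^{m-1}=O(b^m)$ branches. By Lemma 4.2, $G_{\ell+1}=G_\ell E$, where

$$E=\operatorname{span}\{\rho_{aa}^k(\xi\cdot y)^{2k}:a\le n,\ \xi\in\Xi,\ 0\le k\le d\}.$$

A homogeneous form of degree $2k\le2d$ that vanishes on $\Xi$ is zero. By duality, the powers $(\xi\cdot Y)^{2k}$ span all forms of degree $2k$. Thus $E$ contains $\rho_{aa}^ky^e$ for every multi-index $e$ with $|e|=2k\le2d$.

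It remains to remove the factors $\rho_{aa}^k$. By (3), each element of $\mathcal V_{2dB}$ is a sum of terms $gx^\alpha$ with $g\in\mathcal V_\nu$ and $|\alpha|\le2dB$. Divide each $\alpha_i$ by $B$ with remainder. If the quotients have odd sum, move one multiple of $B$ into a remainder. This gives

$$\alpha=Be+\beta,\qquad |e|=2k\le2d,\qquad|\beta|\le(m+1)B.$$

For every $a$,

$$\rho_{aa}^d\,gx^\alpha=\big(\rho_{aa}^{d-k}gx^\beta\big)\big(\rho_{aa}^ky^e\big)\in G_\ell E,$$

because the first factor has degree at most $d+\mu B$. Hence $\rho_{aa}^d\mathcal V_{2dB}\subseteq G_{\ell+1}$.

Expanding $1=(\sum_a\rho_{aa})^{nd}$ gives $1=\sum_a\rho_{aa}^dv_a$ with $v_a\in\mathcal V_{(n-1)d}$. Since $B\ge n$, it follows that

$$G_{\ell+1}\supseteq\mathcal V_{2dB-(n-1)d}\supseteq\mathcal V_{dB+d}.$$

This is (7) for $\ell+1$.

**Rank-one model: completion.** Use $L-1$ of these layers and add $mb$ branches to layer $L-1$ as follows. The row space entering that layer contains

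$$u_i=x_i^{(b^{L-2}-1)/2}\langle\chi_i|,\qquad\text{with}\quad[u_i,u_i]=x_i^{b^{L-2}}.$$

For $L=2$, this row is simply $\langle\chi_i|$. Write $u_i=\langle\eta|M$ and take the reference along $\eta$. Its pre-activation is $z=2x_i^{b^{L-2}}/\|\eta\|^2-1$.

Since $\langle\eta|S=\langle\eta|$, a branch of degree $k$ contributes the row $(U_k(z)-U_{k-1}(z))u_i$. The bracket of this row with $u_i$ is a real polynomial in $x_i$ of exact degree $(k+1)b^{L-2}$. Add the branches with $k=eb-1$ for $1\le e\le b$ and $i\le m$.

By (7), Lemma 6.2 now applies with $\Gamma=b^{L-1}$ and $t=b$. The last layer can output any element of $\mathcal V_{b^L}\supseteq\mathcal V_D$. All widths are $O(b^m)=O(D^{m/L})$, which is $O(r_D^{1/L})$ by Lemma 3.1. The query count is at most

$$(4\mu b+1)^{L-2}(4\mu b^2+1)(2J+1)\le C^LD.$$

**Projector model: hidden layers.** Put $t=\lceil D^{1/(2L-1)}\rceil$ and $b=t^2$. We build prefixes with spare room whose feature spaces $F_\ell$ contain $\mathcal P_{m(b^\ell-1)}(x)$ and the functions $y_i=x_i^{b^\ell}$. For $\ell=0$ this holds because $F_0=\mathcal V_1$.

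Given such a prefix, take the pairs $(\lambda_j,k_j)$ of Lemma 6.3 with $N=mb$. Apply Lemma 4.3 with $f_j=\lambda_j(y)$. The layer has $O(b^{m/2})=O(t^m)$ branches of degree at most $mb$, and it preserves spare room. By (6) and division of exponents by $b^\ell$,

$$F_{\ell+1}=F_\ell E^2\supseteq\mathcal P_{m(b^\ell-1)}(x)\,\mathcal P_{mb}(y)\supseteq\mathcal P_{mb^{\ell+1}}(x). \tag{8}$$

This continues the induction.

**Projector model: completion.** When applying Lemma 4.3 in layer $L-1$, include $mt$ further branches, with pre-activations $\varepsilon x_i^{b^{L-2}}$ and degrees $eb$ for $1\le e\le t$. Then $F_{L-1}$ also contains $U_{eb}(\varepsilon x_i^{b^{L-2}})$, which has exact degree $eb^{L-1}$ in $x_i$.

By (8), Lemma 6.2 applies with $\Gamma=b^{L-1}$, and $t\Gamma=t^{2L-1}\ge D$. Since $t\le2D^{1/(2L-1)}$, all widths are $O(t^m)=O(r_D^{1/(2L-1)})$. The query count is at most

$$(2mb+1)^{L-2}(2mbt+1)(2J+1)\le C^LD.$$

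None of the width constants depends on $L$ or $D$. □

**Corollary 6.5 (Strict depth hierarchy)** *For every $L\ge1$ and arbitrarily large $R$, some network of depth $L+1$ and width at most $R$ has an output whose exact representation at depth $L$ requires width $\Omega(R^{(L+1)/L})$ in the rank-one model. In the projector model the corresponding bound is $\Omega(R^{(2L+1)/(2L-1)})$.*

*Proof.* Apply part (i) at depth $L+1$ and part (ii) at depth $L$, and let $D\to\infty$. □

**Remark 6.6 (Comparison with scalar hidden units)** Consider a classical network of $K$ Chebyshev units, each reading an affine function of $\rho$ and of earlier units. It has $O(K(K+n^2))$ parameters. By the same null-set argument, it needs $K=\Omega(\sqrt{r_D})$ at every depth. A coherent network needs only $O(r_D^{1/3})$ units with three rank-one layers or two projector layers.

## 7 Approximation rates

For $s=k+\theta$ with $k\in\mathbb N_0$ and $0<\theta\le1$, let $\mathcal B^s$ be the unit ball of the Hölder space $C^{k,\theta}$ on $\operatorname{Herm}(\mathcal H)$. Define

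$$\mathcal E(L,R,q)=\sup_{f\in\mathcal B^s}\ \inf_g\ \sup_{\rho\in X}|f(\rho)-g(\rho)|,$$

where $g$ ranges over outputs of depth-$L$ networks with width at most $R$ and query count at most $q$.

**Theorem 7.1 (Quantitative universal approximation)** *Suppose $X$ contains an $m$-dimensional $C^1$ submanifold, as the full pure-state and mixed-state domains do. There are $c,C>0$, depending only on $X$, $s$, and $L$, such that for all $R\ge1$ and $q\ge2$,*

$$c\big[(R^\gamma\log q)^{-s/m}+q^{-s}\big]\le\mathcal E(L,R,q)\le C\big[R^{-\gamma s/m}+q^{-s}\big].$$

*Proof.* By Jackson's theorem on a cube containing $X$, each $f\in\mathcal B^s$ is within $O(D^{-s})$ of $\mathcal V_D$ in the uniform norm (Timan, 1963). Apply Theorem 6.4 with $D=\lfloor c_0\min(R^{\gamma/m},q)\rfloor$ for a small constant $c_0$. If $D=0$, use the zero output. This proves the upper bound.

For any $N$, the submanifold contains $N$ points at mutual distances $\Omega(N^{-1/m})$. Rescaled smooth bumps with disjoint supports give functions in $\mathcal B^s$ that take any prescribed values $\pm c_1N^{-s/m}$ at these points. If $\mathcal E<c_1N^{-s/m}$, the outputs therefore realize all $2^N$ strict sign patterns there.

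This bounds $N$ in two ways. First, all outputs lie in $\mathcal V_q$, so $N\le r_q=O(q^m)$.

Second, $N$ polynomials of degree at most $\delta$ in $P\le N$ variables realize at most $(4\mathrm e\delta N/P)^P$ strict sign patterns (Warren, 1968). Lemma 6.1 allows $P=5n^2(2R)^\gamma$ and $\delta=(2q+2)^L$. There are at most $(R(q+1)^R)^L$ choices of widths and degrees. Hence either $N<P$ or

$$2^N\le\big(R(q+1)^R\big)^L(4\mathrm e\delta N/P)^P.$$

Since $R\le P$, the second alternative gives $2^{N/P}\le q^{O(1)}N/P$. In both cases $N=O(R^\gamma\log q)$.

Choosing $N$ just above either bound forces $\mathcal E\ge c_1N^{-s/m}$. This yields both terms of the lower bound. □

With a sufficiently large query budget polynomial in $R$, the error on all pure states is thus $R^{-sL/(2n-2)+o(1)}$ for rank-one references and $R^{-s(2L-1)/(2n-2)+o(1)}$ for general projectors.

## 8 Depth and resource accounting

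### 8.1 Networks of width one

Because its constants are uniform in $L$, Theorem 6.4 gives bounded width at logarithmic depth. For the narrowest projector networks we can also find the leading constant.

**Proposition 8.1 (Optimal chain depth)** *In the projector model, consider networks with one degree-one branch per layer. The least depth at which they represent all of $\mathcal V_D$ is $\log_3r_D+O(1)$.*

*Proof.* Let $z_\ell$ be the pre-activation in layer $\ell$. Lemma 4.2 and (6) give

$$F_\ell=\mathcal V_1\mathcal P_2(z_1)\cdots\mathcal P_2(z_\ell).$$

Given $z_1,\dots,z_\ell$, an element of $F_\ell$ is specified by $n^23^\ell$ real coefficients. Since $z_{\ell+1}\in F_\ell$ and the output lies in $F_{L-1}$, all outputs lie in the image of a polynomial map with fewer than $n^23^L$ parameters. Representing all of $\mathcal V_D$ requires $n^23^L\ge r_D$.

Conversely, Lemma 4.3 lets each $z_{\ell+1}$ be a positive multiple of any chosen element of $F_\ell$. First use each member of a basis of $\mathcal V_1$ exactly $\nu$ times. The feature space then contains $\mathcal V_\nu$.

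Next, for each $i$, use $x_i,x_i^3,x_i^9,\dots$ for $\lceil\log_3(D+1)\rceil$ layers. The first $j$ of these multiply the feature space by $\mathcal P_{3^j-1}(x_i)$. That space already contained $x_i$, so the next power $x_i^{3^j}$ is available.

By (3), the resulting feature space contains $\mathcal V_D$, and one last branch outputs any of its elements. The depth is $m\log_3D+O(1)=\log_3r_D+O(1)$. □

### 8.2 Fixed degree and many qubits

The constant $C$ in Theorem 6.4 depends on the domain. A simpler construction is sharp when the degree is fixed and the Hilbert-space dimension grows.

**Proposition 8.2 (Optimal width in high dimension)** *Fix $L\ge2$ and $a\ge1$, and put $D=(2L-1)a+1$. Let $X$ be the set of all pure states on $\mathbb C^n$. In the projector model, the least width that represents all of $\mathcal V_D$ at depth $L$ is $\Theta(n^{2a})$. At depth one it is $\Omega(n^{2a(2L-1)})$. The constants depend only on $a$ and $L$.*

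*Proof.* Both lower bounds follow from Theorem 6.4(ii) and $r_D\ge n^{2D}/(D!)^2$.

By (1), $\mathcal V_a$ has a basis $h_j=v_j^a$ with $v_j\in\mathcal V_1$. It has $r_a\le n^{2a}$ elements. In each hidden layer, use Lemma 4.3 to install ladders of height $a$ with pre-activations $\varepsilon v_j$. The prefix then carries $\mathcal V_{(L-1)a}$, so $F=\mathcal V_{D-a}\supseteq\mathcal V_a$.

Write the target as $\sum_jh_ju_j$ with $u_j\in F$. Since $4h_ju_j=(h_j+u_j)^2-(h_j-u_j)^2$, each term needs two terminal branches of degree two. The width is at most $\max(a,2)\,n^{2a}$. □

## 9 Discussion and outlook

The results count branches and oracle calls per execution, with unrestricted references and readout coefficients. A generic target still needs $r_D$ real parameters. Depth places them in fewer references on a larger retained space. We do not bound the gate cost of these references or the size of the readout coefficients, so no saving in gates or shots is claimed. The hard targets in Theorem 6.4 are generic. A separation for explicit targets that also counts gates and shots, as proposed by Sum-Shik (2026), remains open.

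Two further questions are whether the logarithm in Theorem 7.1 is necessary, and what the optimal width is for rank-one references on mixed inputs.

## 10 Conclusion

The tensor-power characterization of projector-overlap QFNNs holds at every coherent depth, with effective degree $d_L\prod_{\ell<L}(2d_\ell+1)$. The width needed to represent the degree-$D$ space is of order $r_D^{1/L}$ for rank-one references and $r_D^{1/(2L-1)}$ for general projectors with one ancilla. At fixed depth these widths are compatible with the optimal order of oracle calls, and they determine the approximation exponents for smooth functions of a quantum state.
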